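# The Power and the Limits of Mixing Measurements in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized matrix sensing at the true rank has no spurious local minima when the Restricted Isometry Property (RIP) constant is below 1/2, and this bound is sharp. A recent proposal is to go beyond it by replacing the measurements with linear combinations of themselves. We show that the power of such mixing depends on whether it may use the observed data. If it may, the threshold rises from 1/2 to 1: for every operator with $\delta_{3r}<1$ and every ground truth of rank $r$, an explicit mixing removes all spurious second-order critical points. Without any RIP, a mixing that works at all search ranks exists if and only if the ground truth is the only positive semidefinite solution. If the mixing may not use the data and is well-conditioned, the threshold stays at 1/2. For Gaussian operators with RIP constant arbitrarily close to 1/2, every such mixing leaves a spurious local minimum for all but an exponentially small fraction of rank-one ground truths. In this example, $\Theta(n)$ bits of information about the ground truth are necessary and sufficient to choose a successful well-conditioned mixing.

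## 1 Introduction

Let $A_1,\ldots,A_m$ be symmetric $n\times n$ matrices and let $\mathcal A(M)=[\langle A_1,M\rangle,\ldots,\langle A_m,M\rangle]^\top$. Matrix sensing asks for a matrix $M^*\succeq0$ of rank $r\ge1$, given $b=\mathcal A(M^*)$. One can solve a semidefinite program (SDP), or apply local search to the factorization of Burer & Monteiro (2003),

$$\min_{X\in\mathbb R^{n\times p}}\ \tfrac12\|\mathcal A(XX^\top)-b\|^2, \tag{1}$$

where $p\ge r$ is the search rank. Most guarantees for either method rest on the following condition.

**Definition 1.1** (RIP). The operator $\mathcal A$ satisfies the RIP of rank $s$ with bounds $0<\alpha\le\beta$ if
$$\alpha\|M\|_F^2\le\|\mathcal A(M)\|^2\le\beta\|M\|_F^2$$
for all symmetric $M$ of rank at most $s$. We write $\kappa=\beta/\alpha$. The RIP constant after rescaling is $\delta_s=(\kappa-1)/(\kappa+1)$.

Nuclear norm minimization is exact for $\delta_{2r}<1/\sqrt2$ (Cai & Zhang, 2014). For (1) with $p=r$, work starting with Bhojanapalli et al. (2016) led to the condition $\delta_{2r}<1/2$ (Zhang et al., 2021), which cannot be relaxed (Zhang et al., 2018). Over-parametrization allows $\kappa<1+2\sqrt{p/r}$ (Zhang, 2021; McRae & Zhang, 2026), at the price of a search rank of order $\kappa^2r$. McRae (2026) showed that the upper bound is needed only on the tangent space at $M^*$, provided that the ratio of the two bounds is below about $1.42$. Outside these regimes, local search can fail on instances that the SDP solves (Yalçın et al., 2023).

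The paper [MM] proposes to repair such instances by replacing $(\mathcal A,b)$ with $(P\mathcal A,Pb)$. It chooses $P$ to make the sensing matrices orthonormal, a step we call *whitening*. It gives perturbation bounds and experiments, but leaves open which landscapes can be repaired by this or any other $P$.

**Definition 1.2** (Mixing). A *mixing* is a positive definite matrix $W=P^\top P\in\mathbb R^{m\times m}$. The mixed objective is
$$f_W(X)=\tfrac12\|P(\mathcal A(XX^\top)-b)\|^2 .$$
The mixing is *benign at rank $p$* if every second-order critical point $X\in\mathbb R^{n\times p}$ of $f_W$ satisfies $XX^\top=M^*$. It is *oblivious* if it is chosen from $\mathcal A$ alone, and *data-dependent* if it may also use $b$.

We prove three main results.

- Data-dependent mixing repairs every instance with $\delta_{3r}<1$ at the true rank (Corollary 3.2). For generic measurements, $2nr-2r^2+r$ of them suffice (Corollary 3.3).
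- A mixing that is benign at every rank $p\ge r$ exists exactly when $M^*$ is the only positive semidefinite solution (Theorem 4.1). No incoherence, genericity or strict complementarity is assumed.
- Well-conditioned oblivious mixing, including whitening, cannot improve the threshold $1/2$ (Theorem 5.1).

Reweighting has been used before to improve particular landscapes, such as semi-random matrix completion (Cheng & Ge, 2018) and Gaussian phase retrieval (Cai et al., 2022). Our positive results apply to arbitrary deterministic operators. Subspace-dependent weights also appear in convex recovery (Fornasier et al., 2011; Eftekhari et al., 2018). For sparse vectors, Cahill et al. (2016) showed that an operator with good recovery properties need not have any mixing with a good RIP. Our negative result concerns the local minima themselves.

Section 2 shows both phenomena on a power network. Sections 3 and 4 treat data-dependent mixing, and Section 5 treats oblivious mixing. The proofs are in the appendices.

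**Definitions and Notations.** The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or operator norm, the Frobenius norm and the nuclear norm. We write $\operatorname{cond}(W)$ for the condition number and $\sigma_r$ for the $r$-th singular value. A second-order critical point has zero gradient and positive semidefinite Hessian. It is *spurious* if $XX^\top\ne M^*$.

For a subspace $U\subseteq\mathbb R^n$, let $\Pi_U$ be its orthogonal projector and $\Pi_U^\perp=I-\Pi_U$. Let $T(U)$ be the space of symmetric $M$ with $\Pi_U^\perp M\Pi_U^\perp=0$, and let $\mathcal P_U$ be the orthogonal projector onto $T(U)$. Matrices in $T(U)$ have rank at most $2\dim U$. We put $U^*=\operatorname{range}(M^*)$. Finally,
$$Q_W(M,N)=\mathcal A(M)^\top W\mathcal A(N),\qquad Q_W(M)=Q_W(M,M).$$

## 2 Illustrative Example

Consider the real-valued power network model of [MM], on a connected graph that is not complete. Suppose that each node measures $x_j^2$ and each line measures a known nonzero multiple of $x_j(x_j-x_i)$. Mixing then gives $x_ix_j$ on every line. Let the true voltage vector $z$ have no zero entry, so that $\pm z$ are the only solutions.

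**No oblivious mixing works for all $z$.** Fix any $W$ and two non-adjacent nodes $i,j$. The vectors $z^0=e_i+e_j$ and $x^0=e_i-e_j$ have the same measurements. For the ground truth $z^0$, the point $x^0$ is an isolated zero of $f_W$, so $f_W$ is strictly larger on a small sphere around $x^0$ than at $x^0$. This persists for $z=z^0+\varepsilon\mathbf 1$ with small $\varepsilon>0$. The sphere then encloses a spurious local minimum.

**One data-dependent mixed measurement works.** Consider
$$x^\top Yx=\sum_{\text{lines }(i,j)}\big(z_j^2x_i^2-2z_iz_j\,x_ix_j+z_i^2x_j^2\big)=\sum_{\text{lines }(i,j)}(z_jx_i-z_ix_j)^2 .$$
This is a linear combination $Y=\mathcal A^*(y)$ of the sensing matrices, and its coefficients are read directly from the data. Moreover, $Y\succeq0$ and $\ker Y=\operatorname{span}(z)$. Every positive semidefinite solution is therefore a multiple of $zz^\top$, and hence equals $zz^\top$. By Theorem 4.1, the mixing $I+Kyy^\top$ is benign for all large $K$.

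## 3 Whitening on a Tangent Space

Whitening uses $W=(\mathcal A\mathcal A^*)^{-1}$. We whiten only the part of the operator that acts on $T(U)$, and add a ridge:

$$W_{U,\mu}=(\mathcal A\mathcal P_U\mathcal A^*+\mu I)^{-1},\qquad\mu>0. \tag{2}$$

### 3.1 Every RIP Constant Below One

Let $\mathcal C_p(U)$ be the closed cone of symmetric matrices $M$ such that $\Pi_U^\perp M\Pi_U^\perp$ is positive semidefinite of rank at most $p$.

**Theorem 3.1.** *Suppose that $\|\mathcal A(M)\|^2\ge\alpha\|M\|_F^2$ on $\mathcal C_p(U)$ for some $\alpha>0$, and let $0<\mu\le\alpha/8$. Then $W_{U,\mu}$ is benign at rank $p$ for every $M^*\succeq0$ of rank at most $p$ with range in $U$.*

Appendix A contains the proof. It verifies the hypotheses of the landscape criterion of McRae (2026) for the mixed operator. No upper RIP bound is needed.

Matrices in $\mathcal C_r(U^*)$ have rank at most $3r$. An upper RIP bound $\beta$ gives $\mathcal A\mathcal P_{U^*}\mathcal A^*\preceq\beta I$. Taking $U=U^*$ and $\mu=\alpha/8$ therefore yields the following.

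**Corollary 3.2.** *If $\delta_{3r}<1$, then every $M^*\succeq0$ of rank $r$ has a mixing that is benign at rank $r$ and satisfies $\operatorname{cond}(W)\le1+8\kappa$.*

**Corollary 3.3.** *Fix $M^*$ of rank $r\le n/2$ and let $m\ge2nr-2r^2+r$. For Lebesgue-almost every $(A_1,\ldots,A_m)$, some mixing is benign at rank $r$. The same holds for $A_i=a_ia_i^\top$ and almost every $(a_1,\ldots,a_m)$.*

Corollary 3.3 is also proved in Appendix A. For $r=1$ the count is $2n-1$, which is the injectivity threshold of real phase retrieval (Balan et al., 2006).

These mixings depend on $U^*$, which is determined by $b$ but may be hard to compute. The next theorem shows that a rough estimate of $U^*$ is enough. No estimate of the eigenvalues of $M^*$ is needed.

**Theorem 3.4.** *Let $\dim U=k$ and $p\ge r$, and let $\mathcal A$ satisfy the RIP of rank $2k+p+r$. Then $W=W_{U,\alpha/8}$ satisfies $\operatorname{cond}(W)\le1+8\kappa$. It is benign at rank $p$ for every $M^*\succeq0$ of rank $r$ with*
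$$\|\Pi_U^\perp\Pi_{U^*}\|\le\frac1{10\sqrt\kappa}.$$
*Consequently, under the RIP of rank $4r$, there is a list of at most $(21\sqrt\kappa)^{nr}$ such mixings, depending only on $\mathcal A$, that contains one that is benign at rank $r$ for each ground truth of rank $r$.*

Appendix B contains the proof.

### 3.2 Preconditioning Algorithm

Under the RIP of a higher rank, a suitable $U$ can be computed from $b$. We use greedy pursuit in the style of Shalev-Shwartz et al. (2011).

---

**Algorithm 1** Data-Dependent Whitening

1. Set $U_0=\{0\}$.
2. For $j=0,\ldots,J-1$:
   - let $\rho_j$ be the component of $b$ orthogonal to $\mathcal A(T(U_j))$;
   - let $G_j$ be a best symmetric rank-$r$ approximation of $\mathcal A^*(\rho_j)$;
   - set $U_{j+1}=U_j+\operatorname{range}(G_j)$.
3. Return $W_{U_J,\alpha/8}$.

---

**Theorem 3.5.** *Let $\mathcal A$ satisfy the RIP of rank $(2J+2)r$ with ratio $\kappa$, where*
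$$J\ge\kappa\log\frac{10^4\kappa^3\|M^*\|_F^2}{\sigma_r(M^*)^2}.$$
*Then Algorithm 1 returns a mixing that is benign at rank $r$.*

Appendix C contains the proof.

*Remark* 3.6. The number of steps does not depend on $n$ or $m$. The RIP rank is $O(\kappa r)$ up to the displayed logarithm, and the search rank is $r$. The over-parametrized guarantee needs both ranks to be of order $\kappa^2r$. On the other hand, Algorithm 1 performs a coarse recovery of $U^*$ along the way. Section 5 shows that substantial information about the ground truth is unavoidable.

## 4 Mixing and the Convex Relaxation

Structured operators such as the one in Section 2 satisfy no RIP. For arbitrary operators there is an exact characterization.

**Theorem 4.1.** *For every $\mathcal A$ and every $M^*\succeq0$ of rank $r$, the following are equivalent.*

1. *$M^*$ is the only positive semidefinite solution of $\mathcal A(M)=b$.*
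2. *Some mixing is benign at every rank $p\ge r$.*

*If these hold, then for any $W_0\succ0$ one can take $W=W_0+\sum_{j=1}^dK_jy_jy_j^\top$ with $d\le n-r$ and $K_j>0$. If in addition some $\mathcal A^*(y)\succeq0$ has kernel $U^*$, then $W_0+Kyy^\top$ works for all sufficiently large $K$.*

Appendix D contains the proof. The vectors $y_j$ come from facial reduction (Borwein & Wolkowicz, 1981). Ding et al. (2021) use a dual solution in a related way, to reduce an SDP to a small subspace.

*Remark* 4.2. If the trace is measured and nuclear norm minimization is exact, then statement 1 holds. On all such instances, every spurious local minimum of (1) can be removed by changing the Euclidean norm on the residual.

Uniqueness at rank $r$ alone is not enough.

**Theorem 4.3.** *There is an instance with $n=6$, $m=7$ and $r=p=1$ in which $M^*$ is the only rank-one solution, yet $f_W$ has a spurious local minimum for every mixing $W$.*

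Appendix E contains the proof.

## 5 Limits of Oblivious Mixing

Let $n$ be a multiple of $4$, and split the coordinates into two equal blocks. For $\theta\in(0,1/3)$, define
$$Q_0(M)=\|M_{11}\|_F^2+\|M_{22}\|_F^2+2\theta\|M_{12}\|_F^2 .$$
Let $A_1,\ldots,A_m$ be independent centered Gaussian symmetric matrices with $\mathbf E\langle A_i,M\rangle^2=Q_0(M)/m$. This is the usual Gaussian ensemble, with the variance in the off-diagonal block multiplied by $\theta$.

**Theorem 5.1.** *There are constants $c,C>0$, depending only on $\theta$, with the following property. Let $Cn\le m\le cn^2$ and*
$$\eta=\Big[(n/m)^{1/2}+(m/n^2)^{1/6}\Big]\log n .$$
*With probability at least $1-Ce^{-cn}$, all of the following hold.*

1. *$\mathcal A$ satisfies the RIP of rank $4$ with $\kappa\le(1+C\sqrt{n/m})/\theta$.*
2. *For every mixing, any rank-$2$ RIP bounds of the mixed operator have ratio at least $(1-C\sqrt m/n)/\theta$.*
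3. *Let $K\ge1$ satisfy $K^4\eta\le c$, and let $W$ be any mixing with $\operatorname{cond}(W)\le K$, possibly depending on $\mathcal A$. For all unit vectors $z$ outside a set of uniform measure at most $C\exp(-cn/K^8)$, the objective $f_W$ with $M^*=zz^\top$ and $p=1$ has a spurious strict local minimum.*
4. *Whitening has $\operatorname{cond}(W)\le2$.*

Appendix F contains the proof.

*Remark* 5.2. As $m/n\to\infty$, the RIP constant in part 1 tends to $(1-\theta)/(1+\theta)$, which can be any number in $(1/2,1)$. For fixed $K$ and large $n$, part 3 applies throughout $n\log^3n\le m\le n^2/\log^7n$. For $m\approx n^{5/4}$ it allows $K$ up to $n^{1/33}$. In particular, the observation in [MM] that the whitened RIP constant hardly depends on the distribution does not extend to this ensemble.

*Remark* 5.3. Fix $K=9/\theta$ and take $m$ in the range above, with $n$ large. By part 3, a list of mixings with $\operatorname{cond}(W)\le K$ needs $e^{\Omega(n)}$ members to serve even half of all ground truths. By part 1 and Theorem 3.4, a list with $e^{O(n)}$ members serves all of them. Choosing a benign mixing from this class therefore takes $\Theta(n)$ bits of information about $z$.

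## 6 Conclusion

For well-conditioned mixing at the true rank, the RIP threshold is $1/2$ if the data may not be used and $1$ if it may. Without the RIP, data-dependent mixing removes all spurious solutions whenever the semidefinite feasibility problem has a unique solution.

The results have three limitations. We do not know whether $\delta_{3r}<1$ in Corollary 3.2 can be weakened to $\delta_{2r}<1$. Part 3 of Theorem 5.1 does not cover severely ill-conditioned mixings, although part 2 and the example in Section 2 do. Finally, apart from Theorem 3.5, we make no general claim that a benign mixing can be computed efficiently.

## A Proofs of Theorem 3.1 and Corollary 3.3

Throughout the appendices, put $E=XX^\top-M^*$ and $L_XV=XV^\top+VX^\top$. A point $X$ is second-order critical if and only if, for all $V$,

$$Q_W(E,L_XV)=0,\qquad Q_W(L_XV)+2Q_W(E,VV^\top)\ge0. \tag{3}$$

The next lemma is the noiseless case of McRae (2026, Theorem 1.1), with a slightly weaker constant. We include his argument.

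**Lemma A.1.** *Suppose that $Q_W(XX^\top-M^*)\ge a\|XX^\top-M^*\|_F^2$ for all $X\in\mathbb R^{n\times p}$, and that $Q_W(H)\le a'\|H\|_F^2$ for all $H\in T(U^*)$. If $a'<\frac43a$, then $W$ is benign at rank $p$.*

*Proof.* Let $X$ satisfy (3). By the polar decomposition, choose $Z\in\mathbb R^{n\times p}$ with $ZZ^\top=M^*$ and $Z^\top X$ symmetric positive semidefinite. Put $\Delta=X-Z$, $H=L_Z\Delta\in T(U^*)$ and $L=L_X\Delta$. Then
$$L=E+\Delta\Delta^\top=2E-H.$$
The first condition in (3) gives $Q_W(E,L)=0$, so $Q_W(E,\Delta\Delta^\top)=-Q_W(E)$. The second then gives $Q_W(L)\ge2Q_W(E)$. Hence
$$Q_W(H)=4Q_W(E)+Q_W(L)\ge6Q_W(E).$$

Let $F=Z^\top\Delta$, which is symmetric, and let $D=\Delta^\top\Delta$. We have
$$\|H\|_F^2=2\langle Z^\top Z,D\rangle+2\|F\|_F^2,\qquad\|E\|_F^2=\|H\|_F^2+4\langle F,D\rangle+\|D\|_F^2 .$$
Therefore
$$\|E\|_F^2-\tfrac29\|H\|_F^2=\tfrac{14}9\langle Z^\top X,D\rangle+\|D+\tfrac{11}9F\|_F^2+\tfrac5{81}\|F\|_F^2\ge0 .$$
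Thus $6a\|E\|_F^2\le\frac92a'\|E\|_F^2$, which forces $E=0$. $\square$

*Proof of Theorem 3.1.* For any matrix $B$ and vector $v$, the ridge regression identity reads
$$v^\top(BB^\top+\mu I)^{-1}v=\min_t\ \|t\|^2+\mu^{-1}\|v-Bt\|^2 .$$
For $W=W_{U,\mu}$, it gives

$$Q_W(M)=\min_{S\in T(U)}\ \|S\|_F^2+\mu^{-1}\|\mathcal A(M-S)\|^2. \tag{4}$$

For $H\in T(U^*)\subseteq T(U)$, the choice $S=H$ gives $Q_W(H)\le\|H\|_F^2$.

For any $X$ and any $S\in T(U)$, we have $\Pi_U^\perp(E-S)\Pi_U^\perp=\Pi_U^\perp XX^\top\Pi_U^\perp$. Hence $E-S\in\mathcal C_p(U)$, and

$$Q_W(E)\ge\min_S\ \|S\|_F^2+8\|E-S\|_F^2\ge\tfrac89\|E\|_F^2. \tag{5}$$

Since $1<\frac43\cdot\frac89$, Lemma A.1 applies. $\square$

*Proof of Corollary 3.3.* The cone $\mathcal C_r(U^*)$ is semialgebraic, of dimension
$$d=\Big[nr-\tbinom r2\Big]+\Big[(n-r)r-\tbinom r2\Big]=2nr-2r^2+r .$$
Let $N$ be the number of parameters of one sensing matrix, so $N=n(n+1)/2$ or $N=n$. For $M\ne0$, the expression $\langle A_i,M\rangle$ is a nonzero polynomial in those parameters. The set of pairs consisting of a unit-norm $M\in\mathcal C_r(U^*)$ and a parameter tuple with $\mathcal A(M)=0$ therefore has dimension at most
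$$d-1+m(N-1)<mN.$$
Its projection to the parameter space has measure zero. Outside that projection, compactness gives $\alpha>0$, and Theorem 3.1 applies. $\square$

## B Proof of Theorem 3.4

*Proof.* The bound on $\operatorname{cond}(W)$ follows from $0\preceq\mathcal A\mathcal P_U\mathcal A^*\preceq\beta I$. For $S\in T(U)$, the matrix $E-S$ has rank at most $2k+p+r$, so (5) still holds.

Let $H\in T(U^*)$ and $G=\Pi_{U^*}H(I-\frac12\Pi_{U^*})$. Then $H=\Pi_{U^*}G+G^\top\Pi_{U^*}$ and $\|G\|_F^2\le\frac12\|H\|_F^2$. It follows that
$$\|\Pi_U^\perp H\Pi_U^\perp\|_F^2\le2\|\Pi_U^\perp\Pi_{U^*}\|^2\|H\|_F^2\le\frac{\|H\|_F^2}{50\kappa}.$$
The matrix on the left has rank at most $2r$. Taking $S=\mathcal P_UH$ in (4) gives
$$Q_W(H)\le\|H\|_F^2+8\kappa\|\Pi_U^\perp H\Pi_U^\perp\|_F^2\le1.16\|H\|_F^2 .$$
Since $1.16<32/27$, Lemma A.1 applies.

For the last claim, put $\epsilon=1/(10\sqrt\kappa)$. Take a maximal $\epsilon$-separated set, in operator norm, of $n\times r$ matrices with orthonormal columns. By comparison of volumes, it has at most $(1+2/\epsilon)^{nr}\le(21\sqrt\kappa)^{nr}$ elements. An orthonormal basis of $U^*$ is within $\epsilon$ of one of them. The range $U$ of that element satisfies $\|\Pi_U^\perp\Pi_{U^*}\|\le\epsilon$. $\square$

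## C Proof of Theorem 3.5

*Proof.* Put $N_j=\Pi_{U_j}^\perp M^*\Pi_{U_j}^\perp$, and define $\rho_J$ as in the algorithm. We have $\rho_j=\mathcal A(M^*-S)$ for some $S\in T(U_j)$, and $M^*-S$ has rank at most $(2j+1)r$. Hence
$$\|\rho_j\|^2\ge\alpha\|M^*-S\|_F^2\ge\alpha\|N_j\|_F^2 .$$
Since $\rho_j\perp\mathcal A(T(U_j))$ and $N_j$ has rank at most $r$,
$$\|\rho_j\|^2=\langle\mathcal A^*(\rho_j),N_j\rangle\le\|G_j\|_F\|N_j\|_F .$$
Together these give $\|G_j\|_F^2\ge\alpha\|\rho_j\|^2$.

Now $G_j\in T(U_{j+1})$ and $\langle\rho_j,\mathcal A(G_j)\rangle=\|G_j\|_F^2$, so
$$\|\rho_{j+1}\|^2\le\|\rho_j-\mathcal A(G_j)/\beta\|^2\le\|\rho_j\|^2-\|G_j\|_F^2/\beta\le(1-1/\kappa)\|\rho_j\|^2 .$$
Using $\|\rho_0\|^2\le\beta\|M^*\|_F^2$ and $M^*\succeq\sigma_r(M^*)\Pi_{U^*}$, we obtain
$$\|\Pi_{U_J}^\perp\Pi_{U^*}\|^4\le\frac{\|N_J\|_F^2}{\sigma_r(M^*)^2}\le\frac{\kappa e^{-J/\kappa}\|M^*\|_F^2}{\sigma_r(M^*)^2}\le\frac1{10^4\kappa^2}.$$
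Since $\dim U_J\le Jr$, Theorem 3.4 applies with $p=r$. $\square$

## D Proof of Theorem 4.1

We use the curve selection lemma (Bochnak et al., 1998). It states that if $x$ lies in the closure of a semialgebraic set $\mathcal S$, then there is a real-analytic curve $\gamma$ with $\gamma(0)=x$ and $\gamma(t)\in\mathcal S$ for small $t>0$. Using it to exclude opposite gradients is an idea of Milnor (1968).

*Proof.* Every positive semidefinite solution has a factor with $n$ columns, and this factor is a global minimum of $f_W$. Hence statement 2 implies statement 1. Assume statement 1 from now on.

**Factors with a kernel.** Let $W$ be any mixing. Suppose that $X$ satisfies (3) and $Xw=0$ for a unit vector $w$. Taking $V=vw^\top$ gives $Q_W(E,vv^\top)\ge0$ for all $v$, and so $Q_W(E,M^*)\ge0$. Taking $V=X$ gives $Q_W(E,XX^\top)=0$. Thus $Q_W(E)\le0$, so $\mathcal A(E)=0$ and $E=0$. In particular, every mixing is benign at every rank $p>n$.

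We now use induction on $n$.

**Base case $n=r$.** Take $W=W_0$. The only remaining case is an invertible square $X$. Then $L_X$ maps onto all symmetric matrices, so (3) gives $Q_W(E)=0$ and $E=0$.

**Inductive step $n>r$.** The affine space $M^*+\ker\mathcal A$ contains no positive definite matrix. Separating it from the positive definite cone gives a nonzero $Y=\mathcal A^*(y)\succeq0$ with $\langle Y,M^*\rangle=y^\top b=0$. Let $\mathcal V=\ker Y$, a proper subspace containing $U^*$.

Statement 1 also holds for the problem restricted to matrices with range in $\mathcal V$. By induction, some $W'$ of the required form is benign at every rank for that problem. Put $W=W'+Kyy^\top$. Then
$$f_W=g+\tfrac K2h^2,\qquad g=f_{W'},\qquad h(X)=\langle Y,XX^\top\rangle\ge0 .$$
Fix $p$, and suppose that $f_W$ has spurious second-order critical points $X_K$ along a sequence $K\to\infty$.

*The points are bounded.* Since $Q_W(E,X_KX_K^\top)=0$, we have $Q_W(E)\le Q_W(M^*)=b^\top W'b$. Hence $\mathcal A(X_KX_K^\top)$ is bounded and $h(X_K)\to0$. By statement 1, $\ker\mathcal A$ contains no nonzero positive semidefinite matrix, so $X_K$ is bounded. Along a subsequence, $X_K\to X_\infty$, and the columns of $X_\infty$ lie in $\mathcal V$.

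*The limit is a solution.* If the columns of $V$ lie in $\mathcal V$, then $h(X+V)=h(X)$ for all $X$. So $X_K$ satisfies the first- and second-order conditions for $g$ in all such directions, and so does $X_\infty$. The choice of $W'$ gives $g(X_\infty)=0$. The same reasoning shows that $h(X_K)>0$, since otherwise $X_K$ would be a solution.

*Contradiction.* Stationarity gives $\nabla g(X_K)=-Kh(X_K)\nabla h(X_K)$. Hence $X_\infty$ lies in the closure of the semialgebraic set
$$\mathcal S=\{X:\ h(X)>0,\ \nabla g(X)=-\nu\nabla h(X)\text{ for some }\nu>0\}.$$
Let $\gamma$ be a curve given by the curve selection lemma. The analytic function $h\circ\gamma$ vanishes at $0$ and is positive afterwards, so $(h\circ\gamma)'>0$ for small $t>0$. Then $(g\circ\gamma)'<0$ for small $t>0$. This contradicts $g\ge0$ and $g(\gamma(0))=0$.

Thus $W$ is benign at rank $p$ for all sufficiently large $K$. Only the finitely many ranks $r\le p\le n$ need this argument, so one $K$ serves them all.

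Each step lowers the dimension, which gives $d\le n-r$. If $\ker Y=U^*$, the restricted problem is the base case and $W'=W_0$. $\square$

## E Proof of Theorem 4.3

*Proof.* Assign numbers to the unordered pairs from $\{1,\ldots,6\}$ as follows. Put $d_{56}=0$, put $d_{ij}=-1$ for $ij\in\{13,35,25,24,14,26\}$, and put $d_{ij}=1$ otherwise. With $\sigma=\sum_ix_i$, measure $x_1^2,\ldots,x_6^2$ and
$$q(x)=\sigma^2+\frac\varepsilon4\sum_{i<j}d_{ij}\Big(\frac\sigma2-x_i\Big)\Big(\frac\sigma2-x_j\Big).$$
Let $s^{ij}$ be the sign vector with $-1$ exactly in positions $i$ and $j$. Then $q(s^{ij})=4+\varepsilon d_{ij}$. Take $z=s^{56}$, so that $b=(\mathbf 1,4)$. For small $\varepsilon>0$, the only solutions are $\pm z$. Below, $ij$ ranges over the pairs other than $56$.

**A linear fact.** Suppose that $d_{ij}(v_i+v_j)\ge0$ for all $ij$. Sum over the cycle $12,23,34,45,15$ and over the cycle $13,35,25,24,14$. The two sums are opposite, so all ten terms vanish and $v_1=\dots=v_5=0$. The pairs $16$ and $26$ then give $v_6=0$. By compactness, there is $c>0$ such that

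$$\min_{ij}d_{ij}(v_i+v_j)\le-c\|v\|\quad\text{for all }v\in\mathbb R^6. \tag{6}$$

**The wrong sign patterns enclose $b$.** For small $\varrho>0$, define the convex cone
$$\mathcal K=\{t(\mathbf 1+\xi):\ t\ge0,\ \textstyle\sum_i\xi_i=0,\ \|\xi\|\le\varrho\}.$$
On $\mathcal K$, put $\phi_{ij}(u)=q(s^{ij}\circ\sqrt u)$, where the product and the root are entrywise. These functions are homogeneous of degree one. For any real $y$, Taylor expansion gives
$$\phi_{ij}(\mathbf 1+\xi)-y=v_i+v_j+O(\varepsilon+\|\xi\|^2),\qquad v_i=2-y/2-4\xi_i ,$$
and $\|v\|\ge4\|\xi\|$. Choose $\varrho$ small and then $\varepsilon$ small. By (6), if $u\in\mathcal K\setminus\{0\}$ and

$$d_{ij}(\phi_{ij}(u)-y)\ge0\quad\text{for all }ij, \tag{7}$$

then $u$ lies in the interior of $\mathcal K$.

**The local minimum.** Let $\mathcal S\subset\mathbb R^7$ be the union of the graphs of the $\phi_{ij}$ over $\mathcal K$. It is a closed cone that does not contain $b$. Given $W$, let $a=(u,y)$ be a point of $\mathcal S$ nearest to $b$ in the norm defined by $W$.

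The point $b$ is the midpoint of the two points $(\mathbf 1,4\pm\varepsilon)\in\mathcal S$. One of them has positive $W$-inner product with $b$, and a small multiple of it is closer to $b$ than $0$ is. Hence $a\ne0$.

The inequalities (7) hold strictly at $b$, and the segment from $b$ to $a$ meets $\mathcal S$ only at $a$. By continuity, they hold at $a$. So $u$ is interior to $\mathcal K$.

Choose $ij$ with $y=\phi_{ij}(u)$ and put $x=s^{ij}\circ\sqrt u$. The measurement vectors of all points near $x$ lie in $\mathcal S$. Hence $x$ is a local minimum of $f_W$, and $f_W(x)>0$. $\square$

## F Proof of Theorem 5.1

We use three standard facts. Here $g$ and $g'$ are independent standard Gaussian vectors.

- **Hanson–Wright inequality.** With probability at least $1-2e^{-t}$, we have $|g^\top Bg-\operatorname{tr}B|\le C(\sqrt t\,\|B\|_F+t\|B\|)$.
- **Matrix chaos inequality** (Haagerup & Pisier, 1993; Bandeira et al., 2024, Theorem 2.4). Let $D$ be a tensor with four indices in $[n]$. The matrix $(\sum_{i,j}D_{ijkl}g_ig'_j)_{kl}$ has expected operator norm at most $C\sigma\log n$. Here $\sigma$ is the largest operator norm of $D$ when reshaped into a matrix with row and column indices $(ik|jl)$, $(jk|il)$, $(ijk|l)$ or $(k|ijl)$.
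- **Concentration on the sphere.** An $L$-Lipschitz function on the unit sphere of $\mathbb R^n$ deviates from its mean by more than $t$ with probability at most $2\exp(-cnt^2/L^2)$.

*Proof.* Constants may depend on $\theta$. Extend $\mathcal A$ and $Q_0$ to nonsymmetric matrices by taking symmetric parts. Write $Q_0(M,N)=\langle M,\mathcal D(N)\rangle$, so that $\theta I\preceq\mathcal D\preceq I$ on symmetric matrices. Let $\Pi_1,\Pi_2$ be the projectors onto the two blocks of coordinates.

**Step 1: properties of $\mathcal A$.** Each estimate in this step holds with probability at least $1-Ce^{-cn}$.

For fixed $M$, the variable $\|\mathcal A(M)\|^2$ has the law of $Q_0(M)\chi_m^2/m$. The covering argument of Candès & Plan (2011) gives

$$\big|\|\mathcal A(M)\|^2-Q_0(M)\big|\le C\sqrt{n/m}\,\|M\|_F^2\quad\text{for symmetric }M\text{ of rank at most }4. \tag{8}$$

This proves part 1. The same law gives $\|\mathcal A(\Pi_a)\|\le2\sqrt n$ for $a=1,2$.

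The Hanson–Wright inequality with $t=Cm$, applied on a net of the unit sphere of $\mathbb R^m$, gives

$$\big\|\mathcal A\mathcal A^*-\tfrac{\operatorname{tr}\mathcal D}{m}I\big\|\le\frac{Cn}{\sqrt m}. \tag{9}$$

Since $\operatorname{tr}\mathcal D$ is of order $n^2$, this proves part 4. It also gives $\|\mathcal A\|^2\le Cn^2/m$.

For $R\in\mathbb R^{m\times m}$ and $X,Y\in\mathbb R^{n\times n}$, put
$$\Gamma(R,X,Y)=\sum_{i,j}R_{ij}\langle A_i,XA_jY^\top\rangle .$$
Suppose that $R,X,Y$ have operator norm at most one. Then $\Gamma$ is a quadratic form in standard Gaussians with matrix $R\otimes B/m$, where $\|B\|\le1$ and $\|B\|_F\le n$. This matrix has Frobenius norm at most $n/\sqrt m$ and operator norm at most $1/m$. The three operator-norm balls have $1/6$-nets of total size $e^{Cm^2}$. The Hanson–Wright inequality with $t=Cm^2$, together with trilinearity, gives

$$|\Gamma(R,X,Y)-\mathbf E\,\Gamma(R,X,Y)|\le Cn\sqrt m\,\|R\|\|X\|\|Y\|\quad\text{for all }R,X,Y. \tag{10}$$

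The expectation here is over $\mathcal A$, with $R,X,Y$ held fixed.

**Step 2: part 2.** Let $M=uv^\top+vu^\top$, where $u,v$ are independent uniform unit vectors supported on two disjoint sets of coordinates. Then $\|M\|_F^2=2$ and $\mathbf E_{u,v}Q_W(M)=\langle W,G\rangle$. The matrix $G$ is proportional to the Gram matrix of the corresponding rectangular blocks of the $A_i$.

If the two sets are the two blocks, the argument for (9) gives
$$G=\tfrac{2\theta}m\big(I+O(\sqrt m/n)\big)$$
in operator norm. If they are the two halves of the first block, the same formula holds with $\theta$ replaced by $1$. Comparing the two averages proves part 2 for all $W$ simultaneously.

**Step 3: the mixed form is close to $Q_0$.** Fix $\mathcal A$ with the properties above, and any $W$ with $\operatorname{cond}(W)\le K$. Rescale so that $\operatorname{tr}W=m$. Then $K^{-1}I\preceq W\preceq KI$. Define
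$$D(u,v,x,y)=Q_W(uv^\top,xy^\top)-Q_0(uv^\top,xy^\top).$$
This tensor is symmetric within each pair of arguments and under exchange of the pairs. By (8),

$$|D(u,v,x,y)|\le CK\quad\text{for unit vectors }u,v,x,y. \tag{11}$$

Put $\tilde D(X,Y)=\sum D_{ijkl}X_{ik}Y_{jl}$. From (10) and (11), respectively,
$$|\tilde D(X,Y)|\le CKn\sqrt m\,\|X\|\|Y\|,\qquad|\tilde D(X,Y)|\le CK\|X\|_*\|Y\|_* .$$

Let $\|X\|_F=\|Y\|_F=1$. Split $X=X'+X''$ at the singular value $\tau/\sqrt n$, so that $\|X'\|\le\tau/\sqrt n$ and $\|X''\|_*\le\sqrt n/\tau$. Split $Y$ likewise. Apply the first bound to $(X',Y')$ and the second to $(X',Y'')$ and $(X'',Y)$. With $\tau=(n/\sqrt m)^{1/3}$, this gives
$$|\tilde D(X,Y)|\le CK\big(\tau^2\sqrt m+n/\tau\big)\le CKn\,(m/n^2)^{1/6}.$$
This bounds the reshapings $(ik|jl)$ and $(jk|il)$.

For a unit vector $u$, (8) and (9) give
$$\sum_{j,k,l}D(u,e_j,e_k,e_l)^2\le2K^2\|\mathcal A\|^2\sum_j\|\mathcal A(ue_j^\top)\|^2+2n\le CK^2n^3/m .$$
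By symmetry, the other two reshapings have norm at most $CKn\sqrt{n/m}$.

**Step 4: a typical ground truth.** For a vector $z$, write $z_a=\Pi_az$. Let $F_{aa'}(z)$ be the matrix $D(z_a,z_{a'},\cdot,\cdot)$.

For any matrix-valued bilinear map $B$, Jensen's inequality and a rotation of $(g,g')$ give
$$\mathbf E\|B(g,g)-\mathbf EB(g,g)\|\le\mathbf E\|B(g,g)-B(g',g')\|\le2\,\mathbf E\|B(g,g')\|.$$
Coordinate projections do not increase the norms of reshapings. The chaos inequality and Step 3 therefore give
$$\mathbf E\|F_{aa'}(g)-\mathbf EF_{aa'}(g)\|\le CKn\eta .$$

The mean $\mathbf EF_{aa'}(g)$ vanishes for $a\ne a'$. For $a=a'$ it equals $\mathcal A^*W\mathcal A(\Pi_a)-\Pi_a$. Its norm is at most $CK\sqrt n$, because (8) implies $\|\mathcal A^*(y)\|\le C\|y\|$.

By scale invariance, we may take $z$ uniform on the sphere of radius $\sqrt2$. Homogeneity gives $\mathbf E\|F_{aa'}(z)\|\le CK\eta$. By (11), $\|F_{aa'}\|$ is $CK$-Lipschitz on this sphere.

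Put $\varepsilon=c_0/K^3$, where $c_0$ is chosen in Step 5. If the constant in the hypothesis $K^4\eta\le c$ is small enough, then $CK\eta\le\varepsilon/2$. By concentration, outside a set of measure $C\exp(-cn/K^8)$,

$$\|F_{aa'}(z)\|\le\varepsilon\quad\text{and}\quad\big|\|z_a\|-1\big|\le\varepsilon\qquad\text{for all }a,a'\in\{1,2\}. \tag{12}$$

**Step 5: the spurious minimum.** Fix $z$ satisfying (12). Let $\mathcal V=\operatorname{span}(z_1,z_2)$ and $f_0(x)=\frac12Q_0(xx^\top-zz^\top)$. With $\zeta_a=\|z_a\|$ and $x=sz_1/\zeta_1+tz_2/\zeta_2$,
$$2f_0=(s^2-\zeta_1^2)^2+(t^2-\zeta_2^2)^2+2\theta(st-\zeta_1\zeta_2)^2 .$$
Let $x_0$ have coordinates $(\omega,-\omega)$, where $\omega^2=(1-\theta)/(1+\theta)$. If $\zeta_1=\zeta_2=1$, this is a critical point on $\mathcal V$, with Hessian eigenvalues
$$4(1-\theta)\qquad\text{and}\qquad\frac{4(1-3\theta)}{1+\theta}.$$
Both are positive because $\theta<1/3$. Under (12), the gradient and the Hessian on $\mathcal V$ change by $O(\varepsilon)$.

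The operator $\mathcal D$ preserves the symmetric matrices with range in $\mathcal V$. Hence, for $v\in\mathcal V$, $w\perp\mathcal V$ and $E=x_0x_0^\top-zz^\top$,
$$\nabla f_0(x_0)^\top w=0,\qquad v^\top\nabla^2f_0(x_0)w=0,\qquad Q_0(E,ww^\top)=0 .$$

By (12), for every symmetric $M$ with range in $\mathcal V$ and every $N$,
$$|Q_W(M,N)-Q_0(M,N)|\le C\varepsilon\|M\|_F\|N\|_* .$$
Apply this with $M=E$ and with $M=L_{x_0}v$ for $v\in\mathcal V$. It follows that $\|\nabla f_W(x_0)\|\le C\varepsilon$. It also follows that the Hessians of $f_W$ and $f_0$ at $x_0$ agree up to $O(\varepsilon)$ whenever one argument lies in $\mathcal V$.

For a unit vector $w\perp\mathcal V$, the bound $W\succeq K^{-1}I$ and (8) give
$$w^\top\nabla^2f_W(x_0)w=Q_W(L_{x_0}w)+2Q_W(E,ww^\top)\ge c/K-C\varepsilon .$$
Therefore $\nabla^2f_W(x_0)\succeq(c_1/K)I$ for all small $c_0$, where $c_1>0$ does not depend on $c_0$.

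By (8), the third derivative of $f_W$ is bounded by $CK$ within unit distance of $x_0$. So $\nabla^2f_W\succeq\frac{c_1}{2K}I$ on a ball of radius $\varrho=c_2/K^2$ around $x_0$, with $c_2\le1/4$ independent of $c_0$. On the boundary of this ball,
$$f_W(x)-f_W(x_0)\ge-C\varepsilon\varrho+\frac{c_1}{4K}\varrho^2>0$$
once $c_0$ is small enough. The ball thus contains a strict local minimum in its interior. Since $\|x_0\pm z\|\ge1$, this minimum is spurious, which proves part 3. $\square$
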